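# A Short Proof of the Cayton–Holzer Stability Theorem for Multiple Objective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Cayton and Holzer states that the optimal partition of a time-dependent multiple objective linear program is eventually constant, provided that the data are eventually continuous and that each minor of a certain block matrix of the data is eventually constant or free of zeros. We give a short, self-contained proof under the same hypotheses. The proof compares two times directly. A single lemma, obtained from Cramer's rule, carries feasible points from the first time to the second and improving directions from the second back to the first. No weights, duality, strict complementarity, or generalized inverses are needed.

**Keywords:** Multiple objective linear program, optimal partition, asymptotic programming, sign vector

## 1 An Introduction to the Asymptotic Optimal Partition

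A *multiple objective linear program* with data $(A,b,C)$ has the form

$$\min_x\{Cx : Ax=b,\ x\ge 0\},$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $C\in\mathbb R^{q\times n}$. A feasible point $y$ *dominates* a feasible point $x$ if $Cy\le Cx$ and $Cy\ne Cx$. A feasible point that is not dominated is *efficient*, or Pareto optimal. The *support* of a vector $x$ is $\operatorname{supp}x=\{i:x_i\neq0\}$.

Now let the data depend on a real parameter $t$, called time, and let $\mathcal E(t)$ be the set of efficient points for $(A(t),b(t),C(t))$. The *optimal partition* $(B(t)|N(t))$, introduced for multiple objectives by Holder [8], is given by

$$B(t)=\bigcup_{x\in\mathcal E(t)}\operatorname{supp}x,\qquad N(t)=\{1,\dots,n\}\setminus B(t).$$

It *stabilizes* if it is constant for all large $t$.

Hasfura-Buenaga, Holder, and Stuart [7] proved a stabilization theorem for one objective, and Cayton and Holzer [5, Theorem 2.5] extended it to several. The hypothesis in [5], our Assumption 1, is that the data are eventually continuous and that certain minors are eventually constant or free of zeros.

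The argument in [5] has three stages. It first describes efficiency by primal-dual linear systems, using the weighted-sum characterization of efficient points, strong duality, and strict complementarity [6]. It then perturbs the solutions of these systems, using a rank lemma from [7] and the continuity theorem for the Moore–Penrose inverse. Lastly it passes from local to global stability. A later journal paper of Cayton, Herring, Holder, Holzer, Nightingale, and Stohs [4] derives stabilization from a theorem on asymptotically sign-solvable systems, so the use of sign patterns in this problem is due to them. We have seen only the abstract of [4], and our step-by-step comparison is therefore with [5].

The proof below replaces all three stages by two applications of one lemma, which says that the signs of the minors of a matrix determine the sign patterns in its null space. This fact is classical in oriented matroid theory [2]. It is usually obtained by computing the null vectors of minimal support with Cramer's rule and then applying Rockafellar's conformal decomposition theorem [10]; see [1, Section 1]. We prove it from scratch by one induction, borrowing the support-reducing step from the proof of that theorem (compare [9, Lemma 2]). Testing optimality by the signs of directions is also an established idea, from Bland's oriented matroid programming [3]. Our contribution is to show that these two ideas give the whole stability theorem, using only the primal problem.

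Section 2 contains the complete proof. Section 3, which is not needed for the main theorem, records two further consequences of the same argument.

## 2 The Main Result

We first compare two matrices, then two programs, and only then introduce time. A *sign* is one of $+$, $-$, and $0$. For vectors, $x\sim x'$ means that $x_i$ and $x_i'$ have the same sign for every $i$. Two matrices of the same size *match* if each minor of one, of any order, has the same sign as the minor of the other on the same rows and columns.

**Lemma 2.1.** *If $M$ and $M'$ match and $Mx=0$, then $M'x'=0$ for some $x'\sim x$.*

*Proof.* We use induction on the size of $S=\operatorname{supp}x$. If $S$ is empty, take $x'=0$.

Otherwise, choose a largest nonsingular submatrix of $M$ within the columns $S$, say with rows $R$ and columns $J\subseteq S$. (If the columns in $S$ are all zero, take $R=J=\emptyset$.) Since the matrices match, $R$ and $J$ also give a largest nonsingular submatrix of $M'$ within the columns $S$. The columns of $M$ in $S$ are dependent, so there is some $j\in S\setminus J$. In each matrix, column $j$ is a linear combination of the columns in $J$. By Cramer's rule on the rows $R$, the coefficients are quotients of minors, up to signs that depend only on the indices. Thus corresponding coefficients have the same sign, and we obtain vectors $z$ and $z'$, supported in $J\cup\{j\}\subseteq S$, with

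$$Mz=0,\qquad M'z'=0,\qquad z\sim z',\qquad z_j=z'_j=x_j.$$

Let $\lambda=\max_{i\in S}z_i/x_i\ge1$ and $y=\lambda x-z$. Then $My=0$, the support of $y$ is a proper subset of $S$, and each nonzero $y_i$ has the sign of $x_i$. By induction, $M'y'=0$ for some $y'\sim y$. Put $x'=y'+\varepsilon z'$ with $\varepsilon>0$ small, so that $M'x'=0$. If $y_i\ne0$, then $x_i'$ has the sign of $y_i'$, which is that of $x_i$. If $y_i=0$, then $x_i'=\varepsilon z_i'$ has the sign of $z_i=\lambda x_i$. Hence $x'\sim x$. $\square$

Feasible points and improving directions are both described by sign conditions on null vectors. We now apply the lemma once to each.

**Lemma 2.2.** *Suppose that $[A\ \ b]$ matches $[A'\ \ b']$ and that $[A^T\ \ C^T]$ matches $[A'^T\ \ C'^T]$. If $x$ is efficient for $(A,b,C)$, then some $x'\sim x$ is efficient for $(A',b',C')$.*

*Proof.* The vector $(x,-1)$ is a null vector of $[A\ \ b]$. Lemma 2.1 gives a null vector of $[A'\ \ b']$ with the same signs, and after positive scaling it has the form $(x',-1)$. So $x'$ is feasible for the second program and $x'\sim x$.

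Suppose that a feasible point $x'+d'$ dominates $x'$. The matrices

$$K=\begin{bmatrix}A&0\\ C&-I\end{bmatrix}\qquad\text{and}\qquad K'=\begin{bmatrix}A'&0\\ C'&-I\end{bmatrix}$$

match. Indeed, expanding a minor of $K$ along whichever of the last $q$ columns it uses leaves $0$, $\pm1$, or $\pm$ a minor of $[A^T\ \ C^T]$, and the expansion is the same for $K'$. Since $(d',C'd')$ is a null vector of $K'$, Lemma 2.1 gives a null vector of $K$ with the same signs. That is, there is a $d$ with

$$Ad=0,\qquad d\sim d',\qquad Cd\sim C'd'.$$

If $x_i=0$, then $x_i'=0$, so $d_i'\ge0$ and hence $d_i\ge0$. Therefore $x+\varepsilon d$ is feasible for small $\varepsilon>0$. Also $Cd\le0$ and $Cd\ne0$, because the same is true of $C'd'$. So $x+\varepsilon d$ dominates $x$, a contradiction. $\square$

The hypothesis of Cayton and Holzer is the following.

**Assumption 1.** *There is a time $T$ such that*

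$$G(t)=\begin{bmatrix}A(t)&0&b(t)&0\\ 0&A^T(t)&0&C^T(t)\end{bmatrix}$$

*is continuous on $[T,\infty)$, and each minor of $G(t)$ either has no zero on $[T,\infty)$ or is eventually constant.*

The last block is printed as $C(t)$ in [5], but the block sizes and the way the assumption is used there show that the transpose is meant.

**Theorem 2.3** (Cayton and Holzer [5, Theorem 2.5]). *Under Assumption 1, there is a $T$ such that $(B(t)|N(t))=(B(T)|N(T))$ for all $t\ge T$.*

*Proof.* There are finitely many minors, so we may increase $T$ until each is constant or free of zeros on $[T,\infty)$. By the intermediate value theorem, each then has constant sign there. Both $[A(t)\ \ b(t)]$ and $[A^T(t)\ \ C^T(t)]$ are submatrices of $G(t)$, so Lemma 2.2 gives $B(t)\subseteq B(t')$ for all $t,t'\ge T$. Exchanging $t$ and $t'$ gives equality. $\square$

Nothing was assumed about rank, degeneracy, boundedness, or the existence of feasible or efficient points.

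## 3 Supports and Sub-partitions

Continuity entered Section 2 only to fix the signs of the minors. Moreover, Lemma 2.2 preserves the support of each efficient point, and not merely the union of the supports. Applying it in both directions gives the following statement.

**Theorem 3.1.** *Suppose that every minor of $[A(t)\ \ b(t)]$ and of $[A^T(t)\ \ C^T(t)]$ has constant sign on a set $U$ of times. Then the family $\{\operatorname{supp}x:x\in\mathcal E(t)\}$ is the same for all $t\in U$.*

Here $U$ need not be an interval, so discrete time and discontinuous data are included.

Cayton and Holzer also follow the optimal partitions of the single objective programs that minimize $w^TC(t)x$ for weights $w>0$. They characterize these *sub-partitions* as the two-set partitions $(P|Q)$ of $\{1,\dots,n\}$ for which both of the systems

$$A(t)x=b(t),\qquad x_P>0,\quad x_Q=0, \tag{1}$$

$$A^T(t)y+s=C^T(t)w,\qquad s_P=0,\quad s_Q>0,\quad w>0 \tag{2}$$

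are solvable. We take this as the definition.

**Theorem 3.2.** *Under the hypothesis of Theorem 3.1, the set of sub-partitions is the same for all $t\in U$. In particular, it stabilizes under Assumption 1.*

*Proof.* By the first paragraph of the proof of Lemma 2.2, the solvability of (1) does not depend on $t\in U$. System (2) asks for a null vector $(y,-w,s)$ of $[A^T(t)\ \ C^T(t)\ \ I]$ subject only to sign conditions. Expansion along the columns of $I$ shows that these matrices match at any two times in $U$. By Lemma 2.1, the solvability of (2) does not depend on $t\in U$ either. $\square$

Theorem 3.2 contains [5, Lemma 2.4], which asserts that the set of sub-partitions is locally constant. The perturbation argument given there shows that a sub-partition present at $t_0$ persists near $t_0$, but it does not address whether new ones can appear. That question needs no separate treatment here, because matching is a symmetric relation.

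## 4 Conclusion

The supports of the efficient points of a multiple objective linear program are determined by the signs of the minors of $[A\ \ b]$ and $[A^T\ \ C^T]$. Under Assumption 1 these signs eventually stop changing, and from that time on the optimal partition is constant. The proof uses only the definition of efficiency, elementary properties of determinants, and the intermediate value theorem.
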